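# The Exact Measurement-Delay Limit for Output Regulation of 1-D Parabolic Systems by Randomized Tracking-Error Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study output regulation of a boundary-controlled 1-D reaction-diffusion equation whose only measurement is the scalar tracking error, received with an unknown delay. The delay is any measurable function with values in $[\tau_m,\tau_M]$, and both the plant and the exosystem may be unstable. The regulator may use random numbers, on which the delay does not depend. Under transmission zero and observability assumptions, we prove that regulation is possible if and only if $\Omega(\tau_M-\tau_m)<\pi$, where $\Omega$ is the highest frequency of the exosystem. Below this limit, a finite-dimensional nonlinear periodic regulator achieves any prescribed decay rate, in mean square and almost surely, though its transients may be large. It recovers the missing time stamps by making the error follow a randomly shifted staircase. At and above the limit, even a regulator that knows the delay fails. Randomness cannot be dispensed with in general: for delays in $[0,\tau_M]$, every deterministic regulator fails once $\tau_M$ times the sum of the unstable plant eigenvalues exceeds $12\ln2$.

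**Key words:** output regulation; parabolic systems; unknown time-varying delay; randomized control; unstable exosystem.

## 1 Introduction

By the internal model principle [8], a regulator can track and reject the signals of an exosystem using the tracking error alone. Finite-dimensional regulators of this kind for distributed parameter systems were obtained, for instance, in [20] and [22]. Li, Fridman and Weiss [15] recently gave an LMI-based design for boundary-controlled reaction-diffusion equations with a possibly unstable exosystem. They also allowed an unknown time-varying measurement delay, either differentiable or of sawtooth type, and proved that their LMIs are feasible when the delay is small enough. This leaves open how much unknown delay the problem itself permits.

Known delays are well understood. Parabolic systems with known measurement delays are treated in [12] and [14]. For finite-dimensional plants, known time-varying delays are handled in [27], and observability from irregular samples taken at known times is studied in [25].

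Unknown delays are harder. Unstable poles bound the delay margin of linear time-invariant controllers [16], and lower bounds on this margin, also for time-varying delays, are given in [21]. Periodic controllers can tolerate an arbitrarily long unknown constant delay [9], [17]. For fast-varying delays, Zhang, Fridman and Wang [28] allow an arbitrary bound when the plant is a perturbed single integrator, and explain why their method stops there [28, Remark 7]. We know of no design that tolerates all measurable delays with a given bound for an arbitrarily unstable plant with a scalar measurement.

**We find the exact delay limit for the regulation problem of [15] when the regulator may use random numbers that do not influence the delay.** Under the transmission zero and observability assumptions of [15], we prove the following.

1. Regulation for all measurable delays in $[\tau_m,\tau_M]$ is possible if and only if $\Omega(\tau_M-\tau_m)<\pi$, and then at every decay rate (Theorem 5.1). The growth rates of the plant and the exosystem do not enter. For stabilization, and for polynomial or real exponential references, every delay bound can be tolerated.
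2. On any uniformly bounded, shift-invariant family of delays, knowing the delay does not help. If a regulator that is told the delay achieves a decay rate with robustness to noise, then so does our regulator, which is not told it (Theorem 4.1; a discrete set of rates is excluded).
3. Deterministic regulators face a further limit, set by the sum of the unstable eigenvalues (Theorem 5.2). They do reach the limit in item 1, at some positive rate, if the plant is exponentially stable and the exosystem signals are bounded (Proposition 5.1).

Our regulator is nonlinear and periodic. Its overshoot may be very large, so for small delays the design of [15] remains the practical choice.

Several ingredients come from earlier work. Alternating estimation and control phases appear in [17], waiting phases in [11] and [28], and an adjustable measurement scale in [5]. The advantage of private randomness against an adversary is classical for arbitrarily varying channels [1], [2], and random inputs are used to detect replayed measurements in [18]. Theorem 5.2 resembles the data-rate theorem [19] and the delay-dependent bounds of [13], although our measurement is not quantized. The new step is to send a time stamp through the plant itself, in such a way that no fixed delay is likely to corrupt it.

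**Notation:** $Z=L^2(0,1)$ has norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. We also use $\|\cdot\|$ for product and operator norms. The Euclidean norm and Lebesgue measure are written $|\cdot|$. The spectrum is $\sigma(\cdot)$, expectation is $\mathbb E$, and $a_+=\max\{a,0\}$.

## 2 Problem setup

The plant is that of [15]:
$$
\begin{aligned}
&z^o_t=(p z^o_x)_x+qz^o+g_0\,d_1w(t),\qquad 0<x<1,\\
&z^o_x(0,t)=d_2w(t),\qquad z^o_x(1,t)=u(t)+d_3w(t),
\end{aligned}\tag{1}
$$
with $0<p\in C^2[0,1]$, $q\in C^1[0,1]$ and $g_0\in Z$. The exosystem and the tracking error are
$$
\dot w=Sw,\quad w(t)\in\mathbb R^{n_w},\qquad e(t)=\langle c,z^o(\cdot,t)\rangle+Qw(t),\tag{2}
$$
where $c\in Z$ and $d_i,Q$ are row vectors. The eigenvalues of $S$ have nonnegative real parts, and Jordan blocks are allowed. Put
$$\Omega=\max\{|\operatorname{Im}\mu|:\mu\in\sigma(S)\},$$
with $\Omega=0$ in the stabilization case $n_w=0$.

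The regulator receives
$$
y(t)=e(s(t))+\nu(t),\qquad s(t)=t-\tau(t),\tag{3}
$$
where $e(s)=0$ for $s<0$ and $\nu\in L^2_{\rm loc}$ is noise. We call $s(t)$ the *time stamp*. Let $\mathcal D[\tau_m,\tau_M]$ be the set of all measurable delays $\tau:[0,\infty)\to[\tau_m,\tau_M]$, where $0\le\tau_m\le\tau_M<\infty$. This covers irregular sampling, bounded runs of packet losses and reordering.

We distinguish three kinds of regulators.

- A *deterministic* regulator is any causal map $y\mapsto u$ on $L^2_{\rm loc}[0,\infty)$.
- A *randomized* regulator is a family of such maps indexed by a random seed. The initial state, the delay and the noise do not depend on the seed.
- An *informed* regulator is a randomized regulator that may also depend on the whole function $\tau$.

For all initial states, delays and noises, the closed loop must have a solution on $[0,\infty)$ that is measurable in the seed. Performance requirements apply to every such solution.

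## 3 Controller design

### 3.1 Steady state formulation

Let $Af=(pf')'+qf$ with $f'(0)=f'(1)=0$. The eigenvalues $\lambda_1<\lambda_2<\cdots$ of $-A$ grow like $n^2$, and the corresponding orthonormal basis of eigenfunctions $\phi_n$ is uniformly bounded [15, Section 3.2]. Set
$$
b_n=p(1)\phi_n(1),\qquad c_n=\langle c,\phi_n\rangle,\qquad \mathbf P(\mu)=\sum_{n\ge1}\frac{b_nc_n}{\mu+\lambda_n}.
$$
The $b_n$ are bounded. They are nonzero because $\phi_n'(1)=0$.

**Assumption 3.1.** All $c_n$ are nonzero, and $\mathbf P(\mu)\ne0$ for $\mu\in\sigma(S)\setminus\sigma(A)$.

This gives the transmission zero condition of [15], whose numerator equals $c_n/\phi_n(0)$ at $\mu=-\lambda_n$. By [15, Proposition 3.1], the regulator equations
$$
(p\Pi')'+\Pi(qI-S)=-g_0d_1,\quad \Pi'(0)=d_2,\quad \Pi'(1)=\Gamma+d_3,\quad \langle c,\Pi\rangle+Q=0
$$
then have a unique solution $(\Pi,\Gamma)$.

**Assumption 3.2.** The pair $(S,\Gamma)$ is observable.

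In [15, Proposition 3.3] this is derived from approximate observability of (1)–(2). After passing to the observable canonical form, we may regard $(S,\Gamma)$ as known.

The coefficients $z_n=\langle z,\phi_n\rangle$ of the transient state $z=z^o-\Pi w$ satisfy
$$
\dot z_n=-\lambda_nz_n+b_n(u-\Gamma w),\qquad \dot w=Sw,\qquad e=\langle c,z\rangle.\tag{4}
$$
Since $\sum b_n^2/(1+|\lambda_n|)<\infty$, each $u\in L^2_{\rm loc}$ and $x_0=(z(0),w(0))$ give a solution $z\in C([0,\infty);Z)$. On finite intervals it depends boundedly on these data.

**Definition 3.1.** A regulator *solves the problem on a family $\mathcal D$ of delays with rate $\delta>0$* if there is $M$ such that
$$
\big(\mathbb E\|z(t)\|^2\big)^{1/2}\le Me^{-\delta t}\big(\|x_0\|+\|e^{\delta\,\cdot}\nu\|_{L^2(0,t)}\big)\tag{5}
$$
for all $\tau\in\mathcal D$, all $x_0$ and $\nu$, and all $t\ge0$.

The same bound, multiplied by $\|c\|$, then holds for $e$.

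### 3.2 Modal decomposition

Fix $\delta>0$ different from all $\lambda_n$. Let $N_0$ be the number of $\lambda_n<\delta$, and let $N_1=N_0+n_w$. We assume $N_1\ge1$, since otherwise $u=0$ solves the problem.

For $n>N_0$ put $\mathcal K_n=-b_n\Gamma(\lambda_nI+S)^{-1}$. These are the rows of the solution of the Sylvester equation in [15], and $|\mathcal K_n|=O(n^{-2})$. A state $x=(z,w)$ has the coordinates
$$
\xi=\operatorname{col}\{w,z_1,\dots,z_{N_0}\}\in\mathbb R^{N_1},\qquad \zeta=\sum_{n>N_0}(z_n-\mathcal K_nw)\phi_n .
$$
This change of coordinates and its inverse are bounded. Let $J\xi=(J_z\xi,J_w\xi)$ be the state with coordinates $(\xi,0)$. Define
$$
F=\begin{bmatrix}S&0\\-\operatorname{col}\{b_n\}_{n=1}^{N_0}\Gamma&\operatorname{diag}\{-\lambda_n\}_{n=1}^{N_0}\end{bmatrix},\qquad
\bar C=\Big[\sum_{n>N_0}c_n\mathcal K_n,\ c_1,\dots,c_{N_0}\Big],
$$
and $\Phi(t)=\bar Ce^{Ft}$. Substitution in (4) shows that the free motion ($u=0$) from $(\xi,\zeta)$ is
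$$
\xi(t)=e^{Ft}\xi,\qquad \zeta(t)=e^{At}\zeta,\qquad e(t)=\Phi(t)\xi+\langle c,\zeta(t)\rangle,\tag{6}
$$
where $\|\zeta(t)\|\le e^{-\lambda_{N_0+1}t}\|\zeta\|$. The following is the untruncated form of [15, Lemma 3.1].

**Lemma 3.1.** *Under Assumptions 3.1–3.2, the pair $(F,\bar C)$ is observable.*

**Proof.** Let $\xi$ be an eigenvector of $F$ with eigenvalue $\mu$. If $w=0$, then exactly one $z_n$ is nonzero, and $\bar C\xi=c_nz_n\ne0$.

If $w\ne0$, then $Sw=\mu w$, so $\Gamma w\ne0$. For $n\le N_0$ we have $(\mu+\lambda_n)z_n=-b_n\Gamma w\neq0$, and hence $\mu\notin\sigma(A)$. Therefore $\bar C\xi=-\mathbf P(\mu)\Gamma w\ne0$. The Hautus test gives the result. $\square$

### 3.3 Observability from delayed measurements

For $L,\gamma>0$, consider the following condition on a delay:
$$
\int_{t_0}^{t_0+L}|\Phi(s(t)-t_0)\xi|^2\,dt\ge\gamma|\xi|^2\qquad\text{for all }t_0\ge0,\ \xi\in\mathbb R^{N_1}.\tag{7}
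$$
It says that $\xi$ could be reconstructed if the time stamps were known. To verify it we use Wirtinger's inequality, as is done for irregular sampling in [10].

**Lemma 3.2.** *Let Assumptions 3.1–3.2 hold, and let $\Omega(\tau_M-\tau_m)<\pi$. Then there are $L,\gamma>0$ such that every $\tau\in\mathcal D[\tau_m,\tau_M]$ satisfies (7).*

**Proof.** Choose $d>\tau_M-\tau_m$ with $\Omega d<\pi$. Let $\xi\ne0$ and $g(t)=\Phi(t)\xi$. We claim that $g$ has no zero on some closed interval of length $d$ in $[0,\infty)$.

By Lemma 3.1, $g$ is a nonzero exponential polynomial. Taking its dominant terms, we find $\alpha\in\mathbb R$, an integer $j\ge0$, and a nonzero finite sum $f$ of sinusoids with frequencies in $[0,\Omega]$, such that $\tilde g=t^{-j}e^{-\alpha t}g$ satisfies
$$\tilde g-f\to0,\qquad \tilde g'-f'\to0\qquad(t\to\infty).$$
If the claim fails, consecutive zeros of $\tilde g$ are at most $d$ apart. Between any two of them, Wirtinger's inequality gives $\int\tilde g'^2\ge(\pi/d)^2\int\tilde g^2$. Summing and averaging, the mean value of $f'^2$ is at least $(\pi/d)^2$ times that of $f^2$. By Parseval's identity it is at most $\Omega^2$ times that of $f^2$. This contradiction proves the claim.

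Now consider
$$
V_L(\xi)=\int_0^L\ \min_{t-\tau_M\le t'\le t-\tau_m}|\Phi(t')\xi|^2\,dt .
$$
It is continuous in $\xi$ and nondecreasing in $L$. By the claim, for each $\xi\ne0$ it is positive when $L$ is large. Compactness of the unit sphere gives $L$ and $\gamma$ with $V_L(\xi)\ge\gamma|\xi|^2$ for all $\xi$. The left side of (7) is at least $V_L(\xi)$. $\square$

### 3.4 Probing-based controller construction

Write $z^v$ and $e^v$ for the state and output of (4) with input $v$ and $x_0=0$. The next lemma, proved in the Appendix, collects two standard facts.

**Lemma 3.3.** *Let Assumption 3.1 hold, and let $\ell,\epsilon>0$.*

*(a) For every continuous piecewise linear $\psi$ on $[0,\ell]$ with $\psi(0)=0$, there is $v\in L^2(0,\ell)$ with $\max_{[0,\ell]}|e^v-\psi|\le\epsilon$.*

*(b) For every $f\in Z$ there is $v\in L^2(0,1)$ with $\|e^{A}f+z^v(1)\|\le\epsilon$.*

The regulator is designed from $\tau_M,L,\gamma$ and two tuning parameters: an integer $m\ge1$ and a waiting time $W>0$. Put $\ell=\tau_M+L$, $D=2\ell+1$, $T=W+D$, and
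$$
\gamma_0=\gamma\min_{0\le t\le2\ell}\|e^{-Ft}\|^{-2},\qquad
\Phi_M=\max_{0\le t\le2\ell}|\Phi(t)|,\qquad
R=1+\frac{2\Phi_M}{\sqrt{\gamma_0}}+\frac1{\sqrt L}.\tag{8}
$$

Divide $[0,\ell]$ into $m^2$ equal cells, numbered from $0$. For $\theta\in\{0,\dots,m-1\}$, call the open cells numbered $\theta,\theta+m,\dots,\theta+(m-1)m$ the *risers* of $\theta$. Let $\psi_\theta$ be the continuous staircase that starts at $0$, increases linearly by $8R$ across each riser, and is constant elsewhere. The $j$-th riser lies in $[(j-1)\ell/m,\,j\ell/m]$, so the staircases have two properties.

- **(S1)** Each point of $[0,\ell]$ lies in a riser for at most one $\theta$.
- **(S2)** If $t$ is in no riser of $\theta$, then $\psi_\theta(t)=8Rj$ for some $j\in\{0,\dots,m\}$ with $|t-j\ell/m|\le\ell/m$.

The following inputs exist by Lemma 3.3 and are computed off line.

> **Probe design algorithm**
>
> **Step 1.** For each $\theta$, find $v_\theta\in L^2(0,\ell)$ with $\max_{[0,\ell]}|e^{v_\theta}-\psi_\theta|\le1/m$.
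>
> **Step 2.** For each $\theta$, find $\bar v_\theta\in L^2(0,1)$ with $\|e^Az^{v_\theta}(\ell)+z^{\bar v_\theta}(1)\|\le1/m$.
>
> **Step 3.** Find $U\in L^2(0,1;\mathbb R^{1\times N_1})$ with $\|e^AJ_z\chi+z^{U\chi}(1)\|\le|\chi|/m$ for all $\chi\in\mathbb R^{N_1}$, by treating each basis vector separately.

The control law is
$$
u=\Gamma\hat w+v,\qquad \dot{\hat w}=S\hat w\ \text{ between resets},\qquad \hat w(0)=0.\tag{9}
$$
Between resets, the error state $x=(z,w-\hat w)$ satisfies (4) with $v$ in place of $u$. The regulator repeats the cycle below, of length $T$. Within a cycle, $t$ and $s(t)$ are measured in local time, which runs over $[-W,D)$. The measurement is read only on the intervals $I_1=[\tau_M,\ell]$ and $I_2=[\ell+\tau_M,2\ell]$, each of length $L$.

> **Operating cycle**
>
> **Wait and listen** ($-W\le t<\ell$). Apply $v=0$, and record $\rho=\|y\|_{L^2(I_1)}$.
>
> **Probe** ($\ell\le t<2\ell$). Draw $\theta$ uniformly, independently of earlier cycles, and apply $v(t)=\rho v_\theta(t-\ell)$. If $\rho>0$, then for $t\in I_2$:
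> - let $j(t)$ be the element of $\{0,\dots,m\}$ nearest to $y(t)/(8R\rho)$, the smaller one in a tie;
> - put $\hat s(t)=\ell+j(t)\ell/m$;
> - let $\hat y(t)$ be $y(t)-8R\rho j(t)$, clipped to $[-4R\rho,4R\rho]$.
>
> Accumulate
> $$G=\int_{I_2}\Phi(\hat s)^\top\Phi(\hat s)\,dt,\qquad a=\int_{I_2}\Phi(\hat s)^\top\hat y\,dt.\tag{10}$$
>
> **Correct** ($2\ell\le t<D$). Put $\hat\xi=G^{-1}a$ if $\rho>0$ and $G\ge\frac{\gamma_0}2I$, and $\hat\xi=0$ otherwise. Let $\chi=e^{2\ell F}\hat\xi$. At $t=2\ell$, add $J_w\chi$ to $\hat w$. Then apply $v(t)=U(t-2\ell)\chi+\rho\bar v_\theta(t-2\ell)$.

Thus the coarse part of a reading gives its time stamp, and the fine part gives the value of the free motion at that time.

The regulator state consists of $\hat w,\rho^2,G,a$, a clock and the integer $\theta$. Apart from the last two, there are $n_w+1+N_1(N_1+3)/2$ real variables, whatever the value of $\tau_M$. Each phase uses only readings from earlier phases to form its input, so the closed loop has a unique solution.

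## 4 Stability analysis

In the next two lemmas, Assumptions 3.1–3.2 hold and $\tau\in\mathcal D[0,\tau_M]$ satisfies (7). We consider one cycle in local time. The letter $C$ denotes constants that depend only on (4), $\delta,\tau_M,L$ and $\gamma$. In particular, they are independent of $m$ and $W$.

Let $(\xi,\zeta)$ be the coordinates of $x(0)$, and put
$$
\eta=\sqrt L\,\|c\|\|\zeta\|+\|\nu\|_{L^2(0,2\ell)},
$$
$$
\beta(\theta)=\big|\{t\in I_2: s(t)-\ell\text{ lies in a riser of }\theta\}\big|,\qquad
\varepsilon(\theta)=\big(\tfrac1m+\beta(\theta)\big)^{1/2}.
$$
By (S1), $\sum_\theta\beta(\theta)\le L$. Consequently, whatever the delay,
$$
\varepsilon(\theta)^2\le1+L,\qquad \mathbb E\,\varepsilon(\theta)^2\le\frac{1+L}m.\tag{11}
$$

**Lemma 4.1.** *For every $\theta$ and every noise,*
$$
|\hat\xi|\le C\rho,\qquad |\hat\xi-\xi|\le C\varepsilon(\theta)|\xi|+C\eta .
$$

**Proof.** The first bound follows from the clipping and the test on $G$. For the second, apply (7) to $e^{Ft_0}\xi'$, where $t_0$ is the left endpoint of $I_i$. This gives
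$$
\int_{I_i}|\Phi(s(t))\xi'|^2dt\ge\gamma_0|\xi'|^2,\qquad \xi'\in\mathbb R^{N_1},\ i=1,2.\tag{12}
$$
Let $e_0$ be the free output (6). For $t\in I_1$ we have $s(t)\in[0,\ell]$, so $y(t)=e_0(s(t))+\nu(t)$. Hence
$$
\sqrt{\gamma_0}\,|\xi|-\eta\le\rho\le\sqrt L\,\Phi_M|\xi|+\eta.\tag{13}
$$
If $\rho\le\eta$, then both $|\xi|$ and $|\hat\xi|$ are at most $C\eta$, and we are done.

Suppose that $\rho>\eta$. Then $|\xi|\le2\rho/\sqrt{\gamma_0}$, and (8) gives $|e_0|\le R\rho$ on $[0,2\ell]$. Let $\mathcal B$ be the set of $t\in I_2$ for which $s(t)-\ell$ lies in a riser of $\theta$ or $|\nu(t)|>\rho$. Put $\omega=(1/m+|\mathcal B|)^{1/2}$. Chebyshev's inequality gives $|\mathcal B|\le\beta(\theta)+\eta^2/\rho^2$, so
$$
\rho\,\omega\le\rho\,\varepsilon(\theta)+\eta.\tag{14}
$$
For $t\in I_2$ we have $s(t)\in[\ell,2\ell]$ and
$$
y(t)=e_0(s(t))+\rho\,e^{v_\theta}(s(t)-\ell)+\nu(t).
$$
If $t\notin\mathcal B$, then $\psi_\theta(s(t)-\ell)=8Rj$ for an integer $j$, and
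$$|y(t)-8R\rho j|\le R\rho+\rho/m+\rho\le3R\rho .$$
Thus $j(t)=j$, no clipping occurs, and $|\hat s(t)-s(t)|\le\ell/m$ by (S2).

The residual $\tilde y=\hat y-\Phi(\hat s)\xi$ therefore satisfies
$$|\tilde y(t)|\le C\rho/m+\|c\|\|\zeta\|+|\nu(t)|,\qquad t\in I_2\setminus\mathcal B,$$
while $|\tilde y|\le5R\rho$ on $\mathcal B$. Splitting $I_2$ in the same way for $G$, we obtain
$$
\|\tilde y\|_{L^2(I_2)}\le C\rho\,\omega+\eta,\qquad
\Big\|G-\int_{I_2}\Phi(s)^\top\Phi(s)\,dt\Big\|\le C\omega^2.\tag{15}
$$
If $G\ge\frac{\gamma_0}2I$, then $\hat\xi-\xi=G^{-1}\int_{I_2}\Phi(\hat s)^\top\tilde y\,dt$. Otherwise (12) and (15) give $\omega\ge1/C$, so $|\hat\xi-\xi|=|\xi|\le C\rho\,\omega$. In both cases
$$|\hat\xi-\xi|\le C(\rho\,\omega+\eta).$$
Now use (14), the upper bound in (13) and the first bound in (11). $\square$

**Lemma 4.2.** *There is a constant $C_1$, depending only on (4), $\delta,\tau_M,L,\gamma$, such that for every $\theta$ and every noise,*
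$$
\begin{aligned}
&\|x(D)\|\le\kappa(\theta)\|x(-W)\|+C_1\|\nu\|_{L^2(0,D)},\\
&\kappa(\theta)=C_1\big(\varepsilon(\theta)\|e^{FW}\|+e^{-\lambda_{N_0+1}W}\big).
\end{aligned}\tag{16}
$$
*There is also a constant $C_2$, which depends in addition on $W$ and on the probe design, such that*
$$
\|x(t)\|\le C_2\big(\|x(-W)\|+\|\nu\|_{L^2(-W,t)}\big),\qquad -W\le t\le D.\tag{17}
$$

**Proof.** By superposition, the error state just before the reset is
$$Je^{2\ell F}\xi+\big(e^{2\ell A}\zeta+\rho z^{v_\theta}(\ell),\,0\big).$$
The reset subtracts $(0,J_w\chi)$, which leaves
$$
\big(J_z\chi+\rho z^{v_\theta}(\ell),\,0\big)+Je^{2\ell F}(\xi-\hat\xi)+\big(e^{2\ell A}\zeta,\,0\big).
$$
By Steps 2 and 3, the correcting input takes the first term to a state of norm at most $(|\chi|+\rho)/m\le C\rho/m$. The other two terms evolve freely for one time unit. By Lemma 4.1, (13) and $1/m\le\varepsilon(\theta)$,
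$$\|x(D)\|\le C\varepsilon(\theta)|\xi|+C\eta .$$
The motion on $[-W,0]$ is free, so
$$|\xi|\le C\|e^{FW}\|\|x(-W)\|,\qquad \|\zeta\|\le Ce^{-\lambda_{N_0+1}W}\|x(-W)\|.$$
This proves (16).

For (17), note that $v=0$ until $t=\ell$. After that time, the $L^2$ norm of $v$ and the size of the reset are bounded by a design-dependent multiple of $\rho$. Finally, $\rho\le C\|x(0)\|+\|\nu\|_{L^2(0,\ell)}$. $\square$

A family $\mathcal D$ is *shift-invariant* if $\tau\in\mathcal D$ implies $\tau(\cdot+t_0)\in\mathcal D$ for all $t_0\ge0$.

**Theorem 4.1.** *Let Assumptions 3.1–3.2 hold. Let $\delta>0$ be different from all $\lambda_n$, and let $\mathcal D\subset\mathcal D[0,\tau_M]$ be shift-invariant. The following are equivalent.*

*(i) Some informed regulator solves the problem on $\mathcal D$ with rate $\delta$.*

*(ii) There are $L,\gamma>0$ such that every $\tau\in\mathcal D$ satisfies (7).*

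*(iii) With suitable parameters, the randomized regulator of Section 3.4 solves the problem on $\mathcal D$ with rate $\delta$.*

*Under (ii), the parameters may be chosen as below. Then, for every $\tau\in\mathcal D$, every $x_0$ and $\nu=0$, we also have $e^{\delta t}\|x(t)\|\to0$ almost surely.*

> **Guideline on choosing $W$ and $m$**
>
> **Step 1.** Choose $W$ so that $C_1e^{-\lambda_{N_0+1}W}\le\frac14e^{-\delta(W+D)}$. This is possible because $\lambda_{N_0+1}>\delta$.
>
> **Step 2.** Choose $m$ so that $C_1\|e^{FW}\|\sqrt{(1+L)/m}\le\frac14e^{-\delta(W+D)}$.
>
> **Step 3.** Run the probe design algorithm.

**Proof.** *(ii) implies (iii).* Return to global time. Let $x_k=x(kT)$, and let $\kappa_k$ be the factor in (16) for the cycle starting at $kT$. By (11) and the Guideline,
$$(\mathbb E\kappa_k^2)^{1/2}\le\tfrac12e^{-\delta T}.$$
The factor $\kappa_k$ depends only on $\tau$ and the current draw, whereas $x_k$ involves only earlier draws. They are therefore independent. With $X_k=e^{\delta kT}(\mathbb E\|x_k\|^2)^{1/2}$, Minkowski's inequality and (16) give
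$$
X_{k+1}\le\tfrac12X_k+C_1e^{\delta T}\|e^{\delta\,\cdot}\nu\|_{L^2(0,(k+1)T)}.\tag{18}
$$
Hence
$$X_k\le2^{-k}\|x_0\|+2C_1e^{\delta T}\|e^{\delta\,\cdot}\nu\|_{L^2(0,kT)},$$
and (17) yields (5). If $\nu=0$, then $\sum_k e^{\delta kT}\|x_k\|$ has finite expectation. Its terms tend to zero almost surely, and (17) gives the last assertion of the theorem.

*(iii) implies (i).* An informed regulator may ignore $\tau$.

*(i) implies (ii).* Fix $\tau\in\mathcal D$ and take a closed-loop solution with $x_0=0$ and $\nu=0$. By (5), it has $z(t)=0$ almost surely. Add to it the free motion from $J\xi$, and introduce the noise
$$\nu(t)=-\Phi(s(t))\xi\ \text{ if }s(t)\ge0,\qquad \nu(t)=0\ \text{ otherwise}.$$
The measurement is unchanged, so the result is again a closed-loop solution. Applying (5) to it, for any $L\ge1$,
$$
\max_{L-1\le t\le L}|\Phi(t)\xi|\le M\|c\|\Big(e^{-\delta(L-1)}\|J\||\xi|+\|\Phi(s(\cdot))\xi\|_{L^2(0,L)}\Big).
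$$
By Lemma 3.1, the left side is at least $c_0|\xi|/\|e^{-F(L-1)}\|$, with $c_0>0$ independent of $L$. All eigenvalues of $F$ have real part greater than $-\delta$, so $e^{-\delta t}\|e^{-Ft}\|\to0$. For large $L$, the first term on the right is therefore at most half of this lower bound. This proves (7) for $t_0=0$, uniformly over $\mathcal D$. Shift invariance gives it for all $t_0$. $\square$

**Remark 4.1.** The analysis in [15] treats the difference between the delayed and the current error as a perturbation, which requires a small delay. Here the delay is measured. The probe may be very large, but it is known to the regulator and is cancelled by $\bar v_\theta$. Its size affects $C_2$ and leaves $C_1$ unchanged. This is why the contraction over one cycle can overcome any growth rate.

## 5 Output regulation under arbitrary delay variations

### 5.1 The exact delay limit

**Theorem 5.1.** *Let Assumptions 3.1–3.2 hold.*

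*(a) If*
$$\Omega(\tau_M-\tau_m)<\pi,\tag{19}$$
*then for every $\delta>0$ a finite-dimensional randomized regulator solves the problem on $\mathcal D[\tau_m,\tau_M]$ with rate $\delta$. For each such delay and $\nu=0$, it also gives $e^{\delta t}\|z(t)\|\to0$ almost surely.*

*(b) If (19) fails, there is $\tau\in\mathcal D[\tau_m,\tau_M]$ for which no regulator, even an informed one, makes $e(t)\to0$ in probability for all $x_0$ with $\nu=0$.*

**Proof.** (a) Estimate (5) for one rate implies it for all smaller rates, so we may assume that $\delta$ differs from all $\lambda_n$. Now apply Lemma 3.2 and Theorem 4.1.

(b) We use the classical aliasing obstruction. Here $\Omega>0$, and $F$ has an eigenvalue $\alpha+i\Omega$ with $\alpha\ge0$. By Lemma 3.1, a corresponding eigenvector $\xi_*$ can be normalized so that $\bar C\xi_*=1$. For $\xi=\operatorname{Im}\xi_*$ we get
$$\Phi(t)\xi=e^{\alpha t}\sin\Omega t .$$
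Choose $s(t)=\frac\pi\Omega\lfloor\Omega(t-\tau_m)/\pi\rfloor$, so that $\tau_m\le\tau(t)<\tau_m+\pi/\Omega\le\tau_M$.

Adding the free motion from $J\xi$ to a closed-loop solution does not change $y$, and so gives another solution. The two tracking errors differ by $e^{\alpha t}\sin\Omega t$. They cannot both tend to zero in probability. $\square$

If convergence alone is required, the delay bounds need not be known.

**Corollary 5.1.** *Let Assumptions 3.1–3.2 hold, and let $\delta>0$. There is one randomized regulator, no longer periodic, with the following property. For every bounded measurable delay with $\Omega(\sup\tau-\inf\tau)<\pi$, every $x_0$ and $\nu=0$, we have $e^{\delta t}\|z(t)\|\to0$ almost surely.*

**Proof.** We may again assume that $\delta$ differs from all $\lambda_n$. For $i=1,2,\dots$, let design $i$ follow the Guideline with $(\tau_M,L,\gamma)=(i,i,1/i)$, and let $K_i$ be its value of $C_2e^{\delta T}$. Run design $i$ for $n_i\ge1$ cycles, where $2^{-n_i}K_{i+1}\le2^{-i}$. Then pass to design $i+1$, keeping $\hat w$.

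By Lemma 3.2, a given delay meets the hypotheses of design $i$ for all $i\ge i_0$. When design $i_0$ starts, the state has only finitely many possible values. From then on, as in (18), each cycle at least halves the root mean square of $e^{\delta t}\|x(t)\|$.

By (17), the expected suprema of $e^{\delta t}\|x(t)\|$ over the cycles of design $i+1$ thus add up to $O(K_{i+1}2^{-n_i})=O(2^{-i})$. The total over all cycles is finite, so these suprema tend to zero almost surely. $\square$

**Remark 5.1.** Theorem 4.1 also covers families that violate (19). For example, let $\tau\le\tau_M$ be locally absolutely continuous with $\dot\tau\ge-r$, where $r\ge0$. Then $\dot s\le1+r$. With $L=\tau_M+1$, a change of variables bounds the left side of (7) below by $(1+r)^{-1}\int_0^1|\Phi(t)\xi|^2dt$. Such delays are therefore tolerated for any $\tau_M$, $r$ and $\Omega$.

### 5.2 Deterministic regulators

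A delay chosen with knowledge of $\theta$ could place every time stamp in a riser. We now show that all deterministic regulators have a weakness of this kind. Define
$$H(\alpha)=\sum_{n\ge1}(\alpha-\lambda_n)_+,$$
so that $H(0)$ is the sum of the positive eigenvalues of $A$.

**Lemma 5.1.** *Let $h>0$ and $\alpha\in\mathbb R$ satisfy $h(H(\alpha)-2\alpha_+)>6\ln2$. Then some real linear combination $g$ of the functions $e^{-\lambda_nt}$ with $\lambda_n<\alpha$ satisfies*
$$
|g(h)|>(1+e^{-\alpha h})\sum_{i\ge0}e^{-\alpha ih}|g(-ih)|.\tag{20}
$$

The proof is in the Appendix.

**Theorem 5.2.** *Let Assumption 3.1 hold, let $\delta\ge0$, and suppose that*
$$\tau_M\big(H(\delta)-2\delta\big)>12\ln2.\tag{21}$$
*Then for every deterministic regulator there are $\tau\in\mathcal D[0,\tau_M]$ and a closed-loop solution with $w=0$ and $\nu=0$ such that $\limsup_{t\to\infty}e^{\delta t}|e(t)|=\infty$. The time stamp can be taken to be a nondecreasing step function.*

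**Proof.** Put $h=\tau_M/2$ and $t_k=kh$. By continuity, some $\alpha<\delta$ satisfies the hypothesis of Lemma 5.1. With $g$ from that lemma, set
$$
g_j(t)=e^{-\alpha jh}g(t-jh),\qquad \Sigma_0=\sum_{j\ge1}|g_j(0)|,\qquad \Sigma_1=\sum_{j\ge1}|g_j(h)|.
$$
If $\Sigma$ is the sum in (20), then $\Sigma_0=\Sigma-|g(0)|$ and $\Sigma_1=e^{-\alpha h}\Sigma$. Hence
$$\Delta:=|g(h)-g(0)|-\Sigma_0-\Sigma_1>0 .$$
The coefficient of $e^{-\lambda_nt}$ in $g_j$ is a constant times $e^{-(\alpha-\lambda_n)jh}$. For any signs $\epsilon_j=\pm1$, the series $\sum_{j\ge0}\epsilon_jg_j$ therefore converges. Since $c_n\ne0$, its sum is the free output from some state $(z(0),0)$.

We choose the signs and the measurement together. Let $y=0$ on $[0,t_1)$, and let $y=y_k$ on $[t_{k+1},t_{k+2})$, with $y_k$ defined recursively as follows. Once $\epsilon_j$ and $y_j$ are chosen for $j<k$, causality determines $u$, and hence $e^u$, on $[0,t_{k+1}]$. Put
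$$\bar e_k=e^u+\sum_{j\le k}\epsilon_jg_j .$$
One of the two choices of $\epsilon_k$ gives
$$
|\bar e_k(t_{k+1})-\bar e_k(t_k)|\ge|g_k(t_{k+1})-g_k(t_k)|=e^{-\alpha t_k}(\Sigma_0+\Sigma_1+\Delta).
$$
Make this choice. Then put $y_k=\bar e_k(t_k)\pm e^{-\alpha t_k}\Sigma_0$, using the sign of $\bar e_k(t_{k+1})-\bar e_k(t_k)$.

The recursion defines $y$, $u$ and an initial state, whose output is $e=e^u+\sum_j\epsilon_jg_j$. We have
$$
|e(t_k)-\bar e_k(t_k)|\le e^{-\alpha t_k}\Sigma_0,\qquad |e(t_{k+1})-\bar e_k(t_{k+1})|\le e^{-\alpha t_k}\Sigma_1 .
$$
It follows that $y_k$ lies between $e(t_k)$ and $e(t_{k+1})$, and that
$$|e(t_{k+1})-e(t_k)|\ge\Delta e^{-\alpha t_k}.\tag{22}$$
By continuity, $e(s_k)=y_k$ for some $s_k\in[t_k,t_{k+1}]$. Define $s(t)=-h$ on $[0,t_1)$ and $s(t)=s_k$ on $[t_{k+1},t_{k+2})$. Then $0\le\tau\le2h$ and $y(t)=e(s(t))$, so we have constructed a closed-loop solution. The conclusion follows from (22) and $\alpha<\delta$. $\square$

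Since $H(\delta)$ grows like $\delta^{3/2}$, condition (21) holds for large $\delta$ whenever $\tau_M>0$. Deterministic regulators therefore have a bounded decay rate even for a stable plant. They can still reach the limit (19) if nothing in the system grows.

**Proposition 5.1.** *Let Assumptions 3.1–3.2 and (19) hold. Suppose that $\lambda_1>0$ and that $S$ is diagonalizable over $\mathbb C$ with imaginary spectrum. Then a finite-dimensional deterministic regulator solves the problem on $\mathcal D[\tau_m,\tau_M]$ with some rate $\delta>0$.*

The proof is in the Appendix.

## 6 Example

We use the configuration of [15, Section 6], with a constant reaction coefficient $q$. Thus $p=1$, and $c$ is the indicator function of $[0,\bar c]$ with $\bar c=1/(2\sqrt2)$. The reference is constant, and the in-domain disturbance is a spatially uniform sinusoid of frequency $3$. Then $\sigma(S)=\{0,\pm3i\}$ and
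$$
\lambda_n=(n-1)^2\pi^2-q,\qquad
\mathbf P(\mu)=\frac{\sinh(\bar c\sqrt{\mu-q})}{(\mu-q)\sinh\sqrt{\mu-q}} .
$$
Since $\bar c$ is irrational, all $c_n$ are nonzero, and the zeros of $\mathbf P$ are $q-8\pi^2k^2$ for $k\ge1$. For $q=1$ and $q=100$, $\mathbf P$ has no zero or pole in $\sigma(S)$. The disturbance reaches the output through the nonzero gain $\bar c/(3i-q)$. Every exosystem mode thus needs a nonzero steady input, and Assumptions 3.1–3.2 hold.

The value $q=1$ gives the eigenvalues used in [15], where a constant delay of about $0.05$ is simulated. By Theorem 5.1, the exact condition for delays in $[0,\tau_M]$ is
$$\tau_M<\pi/3\approx1.047 .$$
For $\delta=2$ we have $N_1=4$, so the regulator has $18$ real variables besides its clock.

For $q=100$ the exact condition is unchanged. However, $H(0)\approx261.8$, so by Theorem 5.2 every deterministic regulator has an unbounded response once $\tau_M\ge0.032$. If the sinusoid is removed from the exosystem, this deterministic obstruction remains, while randomized regulators exist for every finite $\tau_M$.

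## 7 Conclusion

For the class of systems studied in [15], and for delays that do not depend on the regulator's random draws, aliasing of the exosystem frequencies is the only obstacle to regulation over an interval of unknown measurement delays. The additional obstacle caused by instability applies to every deterministic regulator, and randomization removes it. We have not optimized the overshoot. Its least possible size, the exact deterministic limit for unstable plants, and the case of boundary measurements are left open.

## Appendix

**Proof of Lemma 3.3.** (a) We have $e^v=k*v$, where $k(t)=\sum b_nc_ne^{-\lambda_nt}$. The series converges in $L^2(0,\ell)$, because its terms have norms $O(|c_n|/n)$. The function $k$ is analytic for $t>0$, and it is not identically zero because $b_1c_1\ne0$.

Titchmarsh's theorem [24] states the following. If $k,f\in L^1(0,\ell)$ and $k*f=0$ a.e. on $(0,\ell)$, then $k$ and $f$ vanish a.e. on intervals $(0,\ell_1)$ and $(0,\ell_2)$ with $\ell_1+\ell_2\ge\ell$. Here $\ell_1=0$, so convolution with $k$ is injective on $L^2(0,\ell)$. Its adjoint is obtained by time reversal and is also injective. Hence its range is dense.

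Choose $v_1$ with $\|k*v_1-\psi'\|_{L^2(0,\ell)}\le\epsilon/\sqrt\ell$, and put $v(t)=\int_0^tv_1$. Then $e^v(t)-\psi(t)=\int_0^t(k*v_1-\psi')$, which has modulus at most $\epsilon$.

(b) This is the usual criterion for approximate controllability [7]. If $\sum a_n\phi_n\in Z$ is orthogonal to all $z^v(1)$, then $\sum a_nb_ne^{-\lambda_nt}=0$ on $(0,1)$. By analyticity this holds for all $t>0$. Letting $t\to\infty$ shows successively that every $a_nb_n$ vanishes. So the states $z^v(1)$ are dense in $Z$. $\square$

**Proof of Lemma 5.1.** By duality, the lemma reduces to a bound on the real zeros of a power series with bounded coefficients, a question studied in [4]. We obtain the bound from Jensen's formula on an internally tangent disc, in the spirit of [23].

Suppose that no $g$ satisfies (20). By the Hahn–Banach theorem in $\ell^1$, there are numbers $|a_i|\le1+e^{\alpha h}$ with
$$e^{\alpha h}g(h)=\sum_{i\ge0}a_ie^{-\alpha ih}g(-ih)$$
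for all $g$ in the span. Taking $g=e^{-\lambda_nt}$ shows that
$$f(\omega)=1-\sum_{i\ge0}a_i\omega^{i+1}$$
vanishes at $\omega_n=e^{-(\alpha-\lambda_n)h}$ whenever $\lambda_n<\alpha$. Moreover,
$$|f(\omega)|\le e^{\alpha_+h}\,\frac{1+|\omega|}{1-|\omega|},\qquad|\omega|<1 .$$
For $|\mu|<1$, put $\omega=\mu/(2-\mu)$. Then $|\omega|<1$ and
$$
\frac{1+|\omega|}{1-|\omega|}=\frac{(|2-\mu|+|\mu|)^2}{4(1-\operatorname{Re}\mu)}\le\frac{2|2-\mu|^2}{|1-\mu|^2}.
$$
The analytic function
$$\tilde f(\mu)=f\Big(\frac\mu{2-\mu}\Big)\frac{(1-\mu)^2}{(2-\mu)^2}$$
is thus bounded by $2e^{\alpha_+h}$ on the unit disc. It equals $1/4$ at the origin, and it vanishes at the distinct points $\mu_n=2\omega_n/(1+\omega_n)\le\sqrt{\omega_n}$. Jensen's formula gives
$$\tfrac14\le2e^{\alpha_+h}\prod_n\mu_n\le2e^{\alpha_+h-hH(\alpha)/2}.$$
Therefore $h(H(\alpha)-2\alpha_+)\le6\ln2$, contrary to the hypothesis. $\square$

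**Proof of Proposition 5.1.** If $n_w=0$, take $u=0$. Otherwise use the coordinates of Section 3.2 with $N_0=0$, so that $F=S$. Choose a basis in which $e^{St}$ is orthogonal, and take $L,\gamma$ from Lemma 3.2.

Apply (9) with $v=0$. The vector $\xi^\circ=e^{-St}(w-\hat w)$ is constant between resets. Adding $e^{St}a$ to $\hat w$ changes $\xi^\circ$ by $-a$ and changes $\zeta$ by at most $C|a|$.

Fix $W\ge1$, $\epsilon\in(0,1)$, and a finite $\epsilon$-net $\{a_i\}$ inside the ball of radius $2/\sqrt\gamma$ in $\mathbb R^{n_w}$. A *test* consists of waiting for the time $W+\tau_M$ and then recording the $L^2$ norm of $y$ over the next $L$ time units. A cycle has three parts.

1. Perform one test, and call its result $\rho$. Let $\xi_0$ be the current value of $\xi^\circ$.
2. For each $i$ in turn, reset $\hat w$ so that $\xi^\circ=\xi_0-\rho a_i$, and perform a test. These resets do not require knowledge of $\xi_0$.
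3. Return to an index $i_*$ with the smallest result, and wait for the time $W$.

Let the cycle occupy $[0,T]$, and write $\|\nu\|$ for the norm in $L^2(0,T)$. The constants $C$ below are independent of $W$ and $\epsilon$. We have $\rho\le C\|x(0)\|+\|\nu\|$.

The resets have size at most $C\rho$ and are at least one time unit apart. Since $\lambda_1>0$, it follows that $\|\zeta\|\le C(\|x(0)\|+\rho)$ throughout the cycle. By (7), each test result lies between $\sqrt\gamma|\xi^\circ|-\eta$ and $C|\xi^\circ|+\eta$, where now
$$\eta=Ce^{-\lambda_1W}(\|x(0)\|+\rho)+\|\nu\| .$$
If $\rho\le\eta$, then $|\xi_0-\rho a_i|\le C\eta$ for all $i$. If $\rho>\eta$, then $|\xi_0|\le2\rho/\sqrt\gamma$, so $|\xi_0-\rho a_i|\le\epsilon\rho$ for some $i$. Comparing that test with test $i_*$ gives
$$\sqrt\gamma\,|\xi_0-\rho a_{i_*}|\le C\epsilon\rho+2\eta .$$
In both cases, after the final wait,
$$\|x(T)\|\le C(\epsilon+e^{-\lambda_1W})\|x(0)\|+C\|\nu\| .$$
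Choose $\epsilon$ and $W$ so that the coefficient of $\|x(0)\|$ is at most $1/4$, and put $\delta=(\ln2)/T$. Within a cycle, the bounds above give $\|x(t)\|\le C(\|x(0)\|+\|\nu\|_{L^2(0,t)})$. Iterating as in (18) proves (5). $\square$
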